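\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}_{P,\sigma}}
\newcommand{\Lo}{\underline{\mathcal{L}}}
\newcommand{\Up}{\overline{\mathcal{L}}}
\newcommand{\cb}{\overline{c}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\begin{document}
\title{A Short Proof of Robust Stability for Neural Network-controlled
Nonlinear Systems with Parametric Variability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stability certificate that covers every controller below a given Lipschitz
bound allows a neural network (NN) to be trained without re-certifying the
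feedback loop. Talukder and Kumar gave such a certificate, a linear matrix
inequality (LMI), for nonlinear plants with time-varying parameters. Their
proof decomposes the controller and the plant into families of slope
functions and establishes a quadratic constraint for each. A shorter proof is
presented here that needs neither decomposition. The closed loop is
differentiated along a ray, the LMI bounds this derivative by a single
substitution, and integration gives the Lyapunov inequality. The argument
uses the Jacobian bounds only on the graph of the controller, and it also
yields an exponential rate and contraction. An example shows that it applies
even where the quadratic constraint for the plant is false.
\end{abstract}

\section{Introduction}\label{intro}
\IEEEPARstart{T}{raining} changes an NN controller at every step, so it is
useful to certify a whole class of controllers at once. Talukder and Kumar
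\cite[Thm.~1]{TK} do this for a linear gain plus an arbitrary
Lipschitz-bounded correction, acting on a nonlinear plant whose parameters
vary in a bounded set. One LMI, built from entrywise bounds on a Jacobian,
guarantees local stability for the entire class. Their design and training
algorithms both rest on that theorem, and our purpose is to prove it more
simply.

\subsection{Related Works}
The proof in \cite{TK} adapts a quadratic constraint (QC) of Jin and Lavaei
\cite[Lem.~3.2]{JL} and has three stages. First, the controller is written in
terms of $mn$ slope functions, which gives one QC \cite[Prop.~1]{TK}; here
$n$ and $m$ count the states and inputs. Second, the plant nonlinearity is
telescoped along a path that changes one coordinate at a time, which gives
$n(n+m)$ further slope functions and another QC \cite[Prop.~2]{TK}. Third,
the QCs are combined by the S-procedure, and a theorem on common Lyapunov
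functions is invoked. We know of no other proof of the theorem. Its authors
treat partially observed plants in \cite{TK2}. Different certificates, based
on QCs for the activations or on a prescribed Lyapunov function, appear in
\cite{YSA} and \cite{VPN}.

The tools we use are classical. Integrating a Jacobian inequality along a
segment is the method of Krasovskii and Demidovich (see \cite{PPWN}). It
underlies contraction analysis \cite{LS} and is closely related to global
linearization \cite[Sec.~4.3]{BEFB}. Locally Lipschitz vector fields are
treated in \cite{DPB}, and straight and coordinatewise paths are compared in
\cite{HC}. Multiplier LMIs are used for incremental stability in \cite{DC},
and interval Jacobian bounds are used to verify contraction under NN
controllers in \cite{Dav,HCD}. As in \cite{JL,TK}, we complete a square and
discard nonnegative multiplier terms, which is the elementary direction of
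the S-procedure \cite[Sec.~2.6.3]{BEFB}.

\subsection{Contributions}
Our observation is that the LMI of \cite{TK} is easier to apply to the
\emph{derivative} of the closed loop than to its value. The hypotheses
already bound derivatives, and the two decompositions serve only to convert
them into bounds on values. This leads to the following:
\begin{itemize}
\item A proof of \cite[Thm.~1]{TK} is given that expands the LMI and then
estimates one scalar function of one variable. It has no auxiliary
propositions, slope functions or telescoping sums, and it cites no stability
theorem.
\item The same argument gives an exponential rate and contraction on every
Lyapunov ellipsoid in the safe domain. It does so under a weaker hypothesis,
which does not imply the plant QC of \cite{TK}.
\end{itemize}

\subsection{Organization and Notations}
Section~\ref{problem} sets up the problem, Section~\ref{cert} states the
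results, Section~\ref{example} gives the example, and
Section~\ref{conclusion} concludes. The whole proof of the theorem is
Appendix~\ref{mainproof}.

\textit{Notations:} Subscripts denote entries, $(x,u)$ is a stacked column,
and $\otimes$ is the Kronecker product. Between matrices, $\leq$ is entrywise
and $\prec$ is the definite order. A doubly indexed family is always listed
row by row, whether as a vector or inside $\diag$. The extreme eigenvalues of
a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$.

\section{Problem Statement and Solution Approach}\label{problem}
The closed loop under study is
\begin{equation}\label{sys}
\dot x=f(x,u,\omega(t)),\qquad u=Kx+\pi_\rho(x),
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $K\in\R^{m\times n}$. The signal $\omega$
belongs to the set $\Omega$ of measurable maps from $\R_{\geq0}$ to a bounded
set $\Theta\subset\R^d$ containing $0$. For $L\geq0$, the correction
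$\pi_\rho$ belongs to the class $\Pi_L$ of maps $\R^n\to\R^m$ with
$\pi_\rho(0)=0$ and
\begin{equation}\label{lip}
\|\pi_\rho(x)-\pi_\rho(y)\|_\infty\leq L\|x-y\|_\infty\quad\forall\,x,y.
\end{equation}
The safe domain $\X\subseteq\R^n$ is any neighborhood of the origin.

\begin{ass}\label{smooth}
The map $f$ is continuously differentiable, and $f(0,0,\theta)=0$ for all
$\theta\in\Theta$.
\end{ass}

Solutions are locally absolutely continuous and satisfy (\ref{sys}) almost
everywhere (a.e.). Under Assumption~\ref{smooth} they exist locally, are
unique, and can be continued as long as they remain bounded
\cite[Sec.~I.5]{Hale}.

\begin{defn}[$\Omega$-stability and RSIS \cite{TK}]
System (\ref{sys}) is \textbf{$\Omega$-stable} if the solutions starting in
some neighborhood of the origin tend to $0$, uniformly in $\omega\in\Omega$.
That neighborhood is a \textbf{robust safe initialization set} (RSIS) if
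these solutions also remain in $\X$.
\end{defn}

\subsection{Objective and Mathematical Formulation}
Let $F_\theta(x):=f(x,Kx+\pi_\rho(x),\theta)$ and $V(x):=x^TPx$ with
$P\succ0$. We want the Lyapunov inequality
\begin{equation}\label{lyap}
2x^TPF_\theta(x)\leq-\alpha V(x),
\end{equation}
with $\alpha>0$ independent of $\theta$ and $\pi_\rho$. Its left side is
$h(1)-h(0)$ for $h(s):=2x^TPF_\theta(sx)$, so it is enough to bound $h'$.
Here we use the fundamental theorem of calculus in Lebesgue's form: a
Lipschitz function on an interval is differentiable a.e., and its increments
are the integrals of its derivative \cite[Ch.~7]{Rudin}. This covers
nonsmooth activations such as ReLU. For smooth ones, the ordinary form
suffices.

\section{Stability Certificate and Safe Initialization Set}\label{cert}
We recall the data of the certificate from \cite{TK} and then state the
results.

\subsection{Bound on Nonlinearity and Parametric Variation}
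Let $A$ be the Jacobian of $x\mapsto f(x,Kx,0)$ at the origin, written
$A_{0,K}$ in \cite{TK}, and put
\[
\zeta(x,u_\rho,\theta):=f(x,Kx+u_\rho,\theta)-Ax.
\]
Thus $F_\theta(x)=Ax+\zeta(x,\pi_\rho(x),\theta)$. Let
$J_\zeta\in\R^{n\times(n+m)}$ be the Jacobian of $\zeta$ with respect to
$(x,u_\rho)$.

\begin{defn}[Local sector \cite{TK}]\label{sector}
For $n\times(n+m)$ matrices $\Lo\leq\Up$, the map $\zeta$ is
\textbf{$(\Lo,\Up)$-sector bounded} over $\X$ under $\pi_\rho$ if
$\Lo\leq J_\zeta\leq\Up$ on $\X\times\pi_\rho(\X)\times\Theta$.
\end{defn}

In \cite{TK}, one pair $(\Lo,\Up)$ is computed from $(K,L,\X,\Theta)$ and
serves all of $\Pi_L$. We need the bound only on the graph of the controller:
\begin{equation}\label{graph}
\Lo\leq J_\zeta(x,\pi_\rho(x),\theta)\leq\Up
\quad\forall\,x\in\X,\ \theta\in\Theta.
\end{equation}

\subsection{The Matrix Inequality}
Take multipliers $\Lambda_{ij}$ ($i\leq n$, $j\leq n+m$) and $\gamma_{ij}$
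($i\leq m$, $j\leq n$), and set
\begin{gather*}
c_{ij}:=\tfrac12(\Lo_{ij}+\Up_{ij}),\qquad
\cb_{ij}:=\max(|\Lo_{ij}|,|\Up_{ij}|),\\
\mu_j:=\textstyle\sum_i\Lambda_{ij}(\cb_{ij}^2-c_{ij}^2),\qquad
\Gamma_j:=\sum_i\gamma_{ij},\\
Q:=I_m\otimes\mathbf 1_{1\times n},\qquad
R:=I_n\otimes\mathbf 1_{1\times(n+m)},\\
D:=[D_1\ \cdots\ D_n],\qquad
D_i:=\diag(\{\Lambda_{ij}c_{ij}\}_{j\leq n+m}).
\end{gather*}
The certificate is the symmetric matrix
\begin{equation}\label{matrix}
\M:=\begin{bmatrix}
M_x&0&N_x+PR\\
0&M_\chi&N_\chi\\
N_x^T+R^TP&N_\chi^T&-\diag(\{\Lambda_{ij}\})
\end{bmatrix},
\end{equation}
whose blocks are
\begin{align*}
M_x&:=PA+A^TP+\diag(\{\mu_j+L^2\Gamma_j\}_{j\leq n}),\\
M_\chi&:=Q^T\diag(\mu_{n+1},\dots,\mu_{n+m})Q-\diag(\{\gamma_{ij}\}),\\
N_x&:=[I_n\ \ 0]D,\qquad N_\chi:=Q^T[0\ \ I_m]D.
\end{align*}
This is the matrix of \cite[Thm.~1]{TK}, with the multipliers listed in the
same order as the variables they weight, as \cite{JL} prescribes. The index
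formula printed in \cite{TK} mixes two orders. Appendix~\ref{index} shows
that it has to be read as a misprint.

\subsection{Lyapunov-based $\Omega$-Stability Certification}
\begin{thm}\label{main}
Let Assumption~\ref{smooth} hold, and suppose that $\M\prec0$ for some
$P\succ0$, $\Lambda_{ij}\geq0$ and $\gamma_{ij}\geq0$. Put
$\alpha:=\lambda_{\min}(-\M)/\lambda_{\max}(P)$, and take any $\sigma>0$ with
$\E:=\{x\mid V(x)\leq\sigma\}\subseteq\X$. Then, for every $\pi_\rho\in\Pi_L$
satisfying (\ref{graph}) and every $\omega\in\Omega$, each solution of
(\ref{sys}) with $V(x(0))<\sigma$ exists for all $t\geq0$ and obeys
\begin{equation}\label{decay}
V(x(t))\leq e^{-\alpha t}V(x(0)).
\end{equation}
In particular, if $\zeta$ is $(\Lo,\Up)$-sector bounded over $\X$ for the
class $\Pi_L$, then (\ref{sys}) is $\Omega$-stable, uniformly in
$\pi_\rho\in\Pi_L$.
\end{thm}
\begin{proof}
See Appendix~\ref{mainproof}.
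\end{proof}

The last assertion is \cite[Thm.~1]{TK}. The next result contains
\cite[Cor.~1]{TK} and adds contraction.

\begin{cor}[RSIS and contraction]\label{rsis}
Under the hypotheses of Theorem~\ref{main}, (\ref{decay}) holds for all
$x(0)\in\E$, so $\E$ is an RSIS. Two solutions that start in $\E$ and share
$\pi_\rho$ and $\omega$ satisfy
\[
V(x(t)-y(t))\leq e^{-\alpha t}V(x(0)-y(0)).
\]
\end{cor}
\begin{proof}
See Appendix~\ref{rsisproof}.
\end{proof}

Even if the sector is known for only one controller, local stability follows
for all of them, because every graph passes through the origin.

\begin{cor}[Bounds at the origin suffice]\label{origin}
Let Assumption~\ref{smooth} hold and let $\M\prec0$ as in
Theorem~\ref{main}. If $\Lo\leq J_\zeta(0,0,\theta)\leq\Up$ for all
$\theta\in\Theta$, then (\ref{sys}) is $\Omega$-stable, uniformly in
$\pi_\rho\in\Pi_L$.
\end{cor}
\begin{proof}
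See Appendix~\ref{originproof}.
\end{proof}

\section{Illustrative Example}\label{example}
To see that the proof does not pass through the plant QC of \cite{TK}, take
$n=m=1$, $K=0$, $L=1$, $\X=\R$, $\Theta=[-1,1]$, $\pi_\rho(x)=\sin x$, and
\[
f(x,u,\theta)=-2x+\theta\big(u\cos x+\tfrac12x-\tfrac14\sin2x\big).
\]

\subsection{Computation of the Certificate}
Here $A=-2$ and
\[
J_\zeta=\theta\,\big[\,(\sin x-u)\sin x\quad\ \cos x\,\big],
\]
so (\ref{graph}) holds with $\Up=-\Lo=[0\ \ 1]$. For $P=\Lambda_{12}=1$ and
$\Lambda_{11}=\gamma_{11}=2$, the quadratic form of $\M$ at
$(x,\chi,\xi_{11},\xi_{12})$ is
\[
-\tfrac12x^2-\chi^2-2(\xi_{11}-\tfrac12x)^2-(\xi_{12}-x)^2,
\]
which is negative definite. Since $\sigma$ is arbitrary, Theorem~\ref{main}
gives global exponential stability for every $\omega\in\Omega$.

\subsection{Comparison with the Quadratic Constraint}
With these bounds, the conclusion of \cite[Prop.~2]{TK} would say that
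$\zeta=\xi_{11}+\xi_{12}$, where
\[
-\Lambda_{11}\xi_{11}^2+\Lambda_{12}(\sin^2x-\xi_{12}^2)\geq0
\quad\forall\,\Lambda_{11},\Lambda_{12}\geq0.
\]
At a nonzero root of $\sin x$ this forces $\zeta=0$, whereas
$\zeta=\theta x/2$ there. So that QC is false in this example. This does not
contradict \cite{TK}, whose proposition also assumes the bounds off the
graph.

\section{Conclusion}\label{conclusion}
The LMI of Talukder and Kumar implies a Demidovich-type inequality for the
derivative of the closed loop. Their theorem follows from that inequality by
one integration, with no decomposition of the controller or the plant. The
LMI is unchanged, so each of its solutions also certifies an exponential rate
and contraction on the associated safe ellipsoid.

\section{Appendix}
\subsection{Proof of Theorem~\ref{main}}\label{mainproof}
\begin{proof}
For $w=(x,\chi,\xi)\in\R^n\times\R^{mn}\times\R^{n(n+m)}$ and $z=(x,Q\chi)$,
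multiplying out (\ref{matrix}) gives
\begin{equation}\label{form}
\begin{split}
w^T\M w={}&2x^TP(Ax+R\xi)+\sum_{i,j}\gamma_{ij}(L^2x_j^2-\chi_{ij}^2)\\
&+\sum_{i,j}\Lambda_{ij}\big(\cb_{ij}^2z_j^2-(\xi_{ij}-c_{ij}z_j)^2\big).
\end{split}
\end{equation}
The last sum collects the terms $\sum_j\mu_jz_j^2$, $2z^TD\xi$ and
$-\sum_{i,j}\Lambda_{ij}\xi_{ij}^2$. The vectors $Q\chi$ and $R\xi$ are the
row sums of $(\chi_{ij})$ and $(\xi_{ij})$.

Fix $x\in\E$ and $\theta\in\Theta$. The function $h(s):=2x^TPF_\theta(sx)$ is
Lipschitz on $[0,1]$, and $h(0)=0$. By (\ref{lip}), for a.e.\ $s$ the
derivative $v:=\frac{d}{ds}\pi_\rho(sx)$ exists and
$\|v\|_\infty\leq L\|x\|_\infty$. At such an $s$, the chain rule gives
\[
h'(s)=2x^TP(Ax+Gz),
\]
where $z:=(x,v)$ and $G:=J_\zeta(sx,\pi_\rho(sx),\theta)$.

Choose $k$ with $|x_k|=\|x\|_\infty$. Let $(\chi_{ij})$ have $v$ as its $k$th
column and zeros elsewhere, and let $\xi_{ij}:=G_{ij}z_j$. Then $Q\chi=v$ and
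$R\xi=Gz$, so the first term of (\ref{form}) is $h'(s)$. Both sums in
(\ref{form}) are nonnegative, because $|\chi_{ij}|\leq L|x_j|$ and, by
(\ref{graph}) at $sx\in\E$,
$|G_{ij}-c_{ij}|\leq\frac12(\Up_{ij}-\Lo_{ij})\leq\cb_{ij}$. Hence
\begin{equation}\label{key}
h'(s)\leq w^T\M w\leq-\lambda_{\min}(-\M)\|x\|_2^2\leq-\alpha V(x).
\end{equation}
Integrating over $[0,1]$ proves (\ref{lyap}) on $\E$.

Now let $V(x(0))<\sigma$. By (\ref{lyap}), $e^{\alpha t}V(x(t))$ is
nonincreasing as long as the solution stays in $\E$. The solution can
therefore neither reach the level $V=\sigma$ nor become unbounded, and
(\ref{decay}) holds for all $t\geq0$. An admissible $\sigma$ exists because
$\X$ is a neighborhood of $0$. Neither $\sigma$ nor $\alpha$ depends on
$\omega$ or $\pi_\rho$, which gives the last assertion.
\end{proof}

The proof of (\ref{lyap}) uses only that the segment from $0$ to $x$ lies in
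$\X$. For the convex polytopes used in \cite{TK}, $V$ is thus a common
Lyapunov function on all of $\X$.

\subsection{Proof of Corollary~\ref{rsis}}\label{rsisproof}
\begin{proof}
Let $V(x(0))=\sigma$. On bounded sets, $F_\theta$ is Lipschitz uniformly in
$\theta$. By Gr\"onwall's inequality, the solutions starting at $rx(0)$
converge to $x(t)$ as $r\uparrow1$, at each time $t$ for which $x(t)$ is
defined. So (\ref{decay}) passes to the limit, and the solution stays in $\E$
and exists for all time.

For $x,y\in\E$, put $p:=x-y$ and $h(s):=2p^TPF_\theta(y+sp)$. The point
$y+sp$ lies in $\E$ by convexity. The derivation of (\ref{key}), with base
point $y+sp$ in place of $sx$ and direction $p$ in place of $x$, gives
$h'(s)\leq-\alpha V(p)$ a.e. Hence
$2p^TP(F_\theta(x)-F_\theta(y))\leq-\alpha V(p)$, and
$e^{\alpha t}V(x(t)-y(t))$ is nonincreasing.
\end{proof}

\subsection{Proof of Corollary~\ref{origin}}\label{originproof}
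\begin{proof}
Lower every entry of $\Lo$ and raise every entry of $\Up$ by $\delta>0$. For
small $\delta$, the strict inequality $\M\prec0$ persists. Since $\Theta$ is
bounded and $J_\zeta$ is uniformly continuous on bounded sets, there is $r>0$
such that the widened bounds hold whenever $\|x\|_\infty\leq r$,
$\|u_\rho\|_\infty\leq Lr$ and $\theta\in\Theta$. Every $\pi_\rho\in\Pi_L$
then satisfies (\ref{graph}) on the cube $\|x\|_\infty\leq r$. Apply
Theorem~\ref{main} with this cube as $\X$.
\end{proof}

\subsection{Ordering of the Multipliers}\label{index}
In \cite{TK}, the blocks $R$, $N_x$ and $N_\chi$ list the pairs $(i,j)$ by
rows. However, $\Lambda_{ij}$ is placed at position $i+(j-1)n$ of a vector
$\Lambda$, and the last diagonal block is printed as $-\diag(\Lambda)$. The
proof in \cite{TK} treats the two orders as the same, and we have done so
too.

If the mismatch were kept, the statement would be false. Take $n=m=2$, $K=0$,
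$L=0$, $\Theta=[-2,2]$ and $f=(-x_1,(\theta-1)x_2)$. Then $A=-I$, all
$c_{ij}$ vanish, and the only nonzero $\cb_{ij}$ is $\cb_{22}=2$. Let
$P=\diag(1,10)$, $\gamma_{ij}=1$ and $\Lambda=(4,4,4,4,200,200,200,200)$, so
that $\Lambda_{22}=4$. The middle block is $-I$ and is decoupled. The Schur
complement of the last block in the remaining matrix is
\[
\diag(0,16)-2P+PR\diag(\Lambda)^{-1}R^TP=\diag(-1,-2).
\]
The mismatched matrix is therefore negative definite, although
$\omega\equiv2$ gives $\dot x_2=x_2$.
\end{document}
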